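# The Cost of Blocking in Switched FIR System Identification with White Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**— Error bounds for switched system identification count the number $\mu=n/2a$ of blocks of length $a$, rather than the number $n$ of data points. We study how much of this loss can be recovered for finite impulse response (FIR) models of large order $d$, when the input is white and has a bounded empirical covariance on every block. Linear least squares then has a confidence interval of order $\sqrt{\log d/\mu}$. In contrast, for every $\epsilon>0$ and $a\ge d\,\mathrm{polylog}\,d$, we build from a Reed–Muller code an input of this kind on which two-mode models attain the $\sqrt{d/\mu}$ bound of Massucci, Lauer and Gilson up to a factor $d^\epsilon$, for all $\mu\ge d$. We then consider noise-free systems with polylogarithmically many modes, an inverse polylogarithmic risk gap and switching that may depend on the input. In the worst case, no method estimates their number of modes from $d^{1-\epsilon}$ blocks, whereas exact structural risk minimization does so from $d\,\mathrm{polylog}\,d$ blocks. Finally, for an i.i.d. Gaussian input with independent i.i.d. switching and noise, we show that $\mu$ can be replaced by $n$ up to logarithms.

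## I. INTRODUCTION

A switched linear system produces each output with one of several linear modes, chosen by a hidden signal. The number of modes is usually unknown as well [2]. Massucci, Lauer and Gilson [1] estimate it by structural risk minimization (SRM), using an error bound that combines the block technique of [3], [4] with the complexity estimates of [5]. They observe that their method needs many data, partly because the bound involves the number of blocks, and they ask for a tighter bound. The later bounds of [6], [7] still divide $n$ by the block length. For an FIR model of order $d$, the regressors overlap, so blocks have length at least $d$. These bounds then need about $d^2$ data points.

Such a loss is known to be unavoidable in the worst case, even for linear regression [8]. That lower bound uses slowly moving Markov chains, whose regressors excite few directions within a block. A well-designed identification experiment avoids this defect. Moreover, for least squares under realizability or moment conditions, dependence can be removed from the rate or confined to a burn-in time [9], [10], [11]. One could therefore hope that a white, evenly exciting input also removes the loss for switched models.

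We show that it does not. The results concern FIR models of large order, and the polylogarithmic factors depend on $\epsilon$.

- On such inputs, with $a\ge d\,\mathrm{polylog}\,d$ and $\mu\ge d$, the bound of [1] cannot be improved by a power of $d$ for a fixed number of modes. This covers every case of [1] except one mode with the squared loss (Theorem 2).
- On a class of noise-free systems with polylogarithmically many modes and input-dependent switching, SRM with exact minimization needs nearly the smallest possible number of blocks (Proposition 2 and Theorem 3). A trajectory of length $d^{2-\epsilon}$ is not enough for any method, although $d\,\mathrm{polylog}\,d$ independent data points are.
- For an i.i.d. Gaussian input with independent i.i.d. switching and noise, the bound improves by a factor $\sqrt d$ up to logarithms (Theorem 4). The second-order statistics of the input therefore do not determine the effective sample size.

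The construction writes a codeword in the impulse response. Each stretch of input is an exactly orthogonal design, but its useful outputs all repeat one symbol of the codeword modulo a prime, and the switching hides everything else. We use the standard local decoding identity for Reed–Muller codes [12] and a carry-free digit embedding as in [13]. A link between locally decodable codes and slow uniform convergence was found by Briët, Dvir and Gopi [14] for smooth functions on the hypercube. We know of no earlier lower bound of the present kind for system identification.

*Paper organization:* Section II states the problem. Section III gives the construction and the lower bound on confidence intervals. Section IV treats the estimation of the number of modes, Section V the Gaussian input, and Section VI the open issues.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for an all-ones vector and $\mathbb F_r$ for the integers modulo a prime $r$, represented by $0,\dots,r-1$. The projection of $v$ on $[-1,1]$ is $\bar v$. The notation $O(\cdot)$ hides absolute constants.

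## II. GENERAL FRAMEWORK

We consider the systems of [1] with orders $n_a=0$ and $n_b=d$:
$$y_t=\theta_{q_t}^Tx_t+e_t,\qquad x_t=[u_{t-1},\dots,u_{t-d}]^T, \tag{1}$$
where $q_t$ is the hidden mode and $e_t$ is the noise. The data are $Z_t=(x_t,y_t)$, $t\in[n]$.

We normalize the output range and the parameter radius to one. A model $f\in\mathcal F^C$ is thus a list of $C$ vectors $w_j$ with $\|w_j\|\le1$. For $p\in\{1,2\}$, its loss is
$$\ell(f,x,y)=\min_{j\in[C]}\big|\bar y-\overline{w_j^Tx}\big|^p. \tag{2}$$
Clipping $y$ has an effect only in Section V. The risk is $L(f)=\mathbb E\,\ell(f,Z_1)$, and $\hat L_n(f)$ is the average loss on the data.

Our processes have a mixing coefficient $\beta(a)=0$, which means that $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge a}$ are independent.

**Definition 1 (Regular process).** A stationary process $(u_t,y_t)$ is *$a$-regular* if

1. $|y_t|\le1$ and $\beta(a)=0$;
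2. the $u_t$ are centered, uncorrelated and of unit variance;
3. $\frac1a\sum_{t=1}^ax_tx_t^T\preceq5I$ almost surely.

These conditions force $a\ge d$. The third one excludes sample-and-hold examples, in which a block concentrates its energy in a few directions.

**Problem 1.** Given $n=2a\mu$ data points from an $a$-regular process, how small can a uniform bound on $L-\hat L_n$ be? How large must $\mu$ be to estimate the number of modes?

## III. LIMITS OF ERROR BOUNDS FOR SWITCHED SYSTEM IDENTIFICATION

### A. Preliminaries

In our setting, the bound to be improved reads as follows.

**Theorem 1 (Theorem 3 in [1]).** *Let $(Z_t)$ be stationary with $|y_t|\le1$ and $\beta(a)=0$. With probability at least $1-\delta$, all $f\in\mathcal F^C$ satisfy*
$$L(f)\le\hat L_n(f)+C\Omega+3\cdot2^p\sqrt{\frac{\log(4/\delta)}{2\mu}},\qquad \Omega=\frac{p2^p}{\mu}\sqrt{\sum_{i=1}^\mu\|x_{2a(i-1)+1}\|^2}. \tag{3}$$

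For a white input, $\mathbb E\|x_t\|^2=d$, so the confidence interval is of order at most $C\sqrt{d/\mu}$. For ordinary least squares, regularity removes the factor $d$.

**Proposition 1 (Linear regression).** *Consider an $a$-regular process and the unclipped loss $(y-w^Tx)^2$. With probability at least $1-\delta$, all $\|w\|\le1$ satisfy*
$$L(w)\le\hat L_n(w)+34\sqrt{\log(2(d+1)/\delta)/\mu}.$$

*Proof:* View $Z_t$ as a vector of $\mathbb R^{d+1}$, and let $M_i$ be the average of $Z_tZ_t^T$ over the $i$th block. Then $0\preceq M_i\preceq6I$, so $(\mathbb EM_i-M_i)^2\preceq36I$. The $\mu$ odd blocks are independent. The matrix Hoeffding inequality [15, Theorem 1.3] gives
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_{i\text{ odd}}(\mathbb EM_i-M_i)\Big)\ge t\Big\}\le(d+1)e^{-t^2/(288\mu)},$$
and likewise for the even blocks. Evaluate the quadratic forms at $(w,-1)$, whose squared norm is at most 2. ∎

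### B. A White Input Built from Lines

Fix $\epsilon\in(0,1)$ and set $A=\lceil8/\epsilon\rceil$ and $\kappa=20A$. In the construction, $d$ exceeds a constant that depends only on $\epsilon$, and $a\ge d\log^\kappa d$.

*Parameters.* Choose a prime $r$ between $\log^Ad$ and $2\log^Ad$. Then $r^{19}\le\log^\kappa d$. Set
$$Q=r^5,\qquad B=10r\lceil\log d\rceil,\qquad N=B^m,\qquad W=QN,$$
where $m$ is the largest integer with $B^m\le d/r^{25}$. Thus $m\le\log d$ and $W\le d/r^{20}$.

Let $\mathcal P$ be the space of homogeneous polynomials of degree $r-1$ in $m$ variables over $\mathbb F_r$. Its dimension is $k=\binom{r+m-2}{m-1}$, so $(r/m)^{m-1}\le k\le r^m$. We have $m\sim\log d/((A+1)\log\log d)$ and $r/m\ge\log^{A-1}d$. Since $2/(A+1)<\epsilon/4$, it follows that
$$d^{1-\epsilon/4}\le k\le d. \tag{4}$$

*Labels.* A label is a tuple $\mathbf h=(h_1,\dots,h_{r^4})$ of points of $\mathbb F_r^m$. For $z\in\mathbb F_r^m$, let $\iota(z)<N$ be the integer whose base-$B$ digits are the coordinates of $z$. Number the pairs $(j,\lambda)\in[r^4]\times\mathbb F_r$ by $i\in[Q]$, and define the distinct delays
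$$\tau_i=(i-1)N+\iota(\lambda h_j)\in[0,W).$$

*Slots.* The $Q\times Q$ matrix $H=2\cdot\mathbf 1\mathbf 1^T-QI$ satisfies
$$H^TH=Q^2I,\qquad H\mathbf 1=Q\mathbf 1,\qquad H_{li}\equiv2\pmod r. \tag{5}$$
A slot of type $l\in[Q]$ and sign $\sigma=\pm1$ consists of $2d$ consecutive times, numbered by their *position* $s=-d,\dots,d-1$. Its input is $\sigma\alpha H_{li}$ at position $-1-\tau_i$, for $i\in[Q]$, and zero elsewhere. The amplitude $\alpha$ is fixed below.

Every regressor that contains one of these pulses belongs to the same slot. Index the entries of $w\in\mathbb R^d$ by $0,\dots,d-1$ and extend them by zero. At position $s$,
$$w^Tx=\sigma\alpha R(w),\qquad R(w)=\sum_{i=1}^QH_{li}\,w(s+\tau_i). \tag{6}$$
We call $R(w)$ the *response* of $w$.

*Epochs.* An epoch is a sequence of slots with a common label, independent uniform signs, and types that cycle through $[Q]$. Its length is
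$$T=2Qd\lfloor a/(6Qd)\rfloor\in(a/6,\,a/3].$$

To place the epochs, draw i.i.d. Bernoulli variables $\xi_t$ of mean $1/T$. An epoch starts at time $t$ if $\xi_t=1$ and $\xi_{t-1}=\dots=\xi_{t-T+1}=0$. Epochs do not overlap, and a given time lies in one with probability $\rho=(1-1/T)^{T-1}\ge1/e$. The input is zero outside the epochs, and we set $\alpha^2=2d/(\rho Q^2)$.

Each time also carries an i.i.d. mark, independent of $\xi$. An epoch takes its label and its signs from the mark of its starting time. The marks also supply the randomness of the outputs.

**Lemma 1.** *For any distribution of the labels, the following hold.*

*(a) Over every epoch, the average of $R(w)^2$ is $Q^2\|w\|^2/(2d)$. Equivalently, the average of $x_tx_t^T$ is $I/\rho$.*

*(b) Suppose that $y_t\in[-1,1]$ is a fixed function of the mark of $t$ and, if $t$ lies in an epoch, of the mark of that epoch and the time since its start. Then the process is $a$-regular.*

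*Proof:* By (5), the sum of $R(w)^2$ over a cycle of $Q$ slots is $Q^2\sum_s\sum_iw(s+\tau_i)^2=Q^3\|w\|^2$. This proves (a).

The variable $Z_t$ is a fixed function of the i.i.d. variables attached to the times in $(t-2T,t]$. The process is therefore stationary with $\beta(a)=0$.

By (a), $\mathbb Ex_tx_t^T=I$. The random signs center the input. They also decorrelate inputs at distance at least $d$, since pulses that far apart lie in different slots.

Finally, the epochs that meet $[a]$ have total length at most $a+2T\le5a/3$. Condition 3 follows from (a) and $5e/3<5$. ∎

In particular, a single epoch identifies any noise-free linear FIR system of order $d$ exactly.

### C. Codewords as Impulse Responses

For an integer $s\ge0$, let $\phi(s)\in\mathbb F_r^m$ be its last $m$ base-$B$ digits, reduced modulo $r$. Set $D=\lfloor d/2\rfloor$. For $P\in\mathcal P$, define
$$w_P(s)=\begin{cases}P(\phi(s))\in\{0,\dots,r-1\},&0\le s<D,\\0,&\text{otherwise.}\end{cases}$$
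A position $s$ is called

- *inner* if $0\le s\le d-W$;
- *blank* if $D\le s\le d-W$;
- *decoding* if $0\le s\le D-W$ and its last $m$ digits are at most $B-r$.

At inner positions, $R(\mathbf 1)=Q$. At blank positions, $R(w_P)=0$. At all positions, the definition of $H$ gives
$$|R(\mathbf 1)|\le2Q,\qquad -Qr<R(w_P)<2Qr. \tag{7}$$

**Lemma 2.** *At every decoding position of an epoch with label $\mathbf h$,*
$$R(w_P)\equiv\Lambda_{\mathbf h}(P):=-2\sum_jP(h_j)\pmod r. \tag{8}$$
*A slot has at least $0.44d$ decoding positions and at least $0.44d$ blank positions. The response $R(w_P)$ is nonzero on at most $0.07d$ of its non-decoding positions.*

*Proof:* At a decoding position, adding $\tau_i$ to $s$ creates no carry in the last $m$ digits. Hence $\phi(s+\tau_i)=\phi(s)+\lambda h_j$.

As a polynomial in $\lambda$, $P(\phi(s)+\lambda h_j)$ has degree at most $r-1$, and the coefficient of $\lambda^{r-1}$ is $P(h_j)$. The sum of $\lambda^i$ over $\mathbb F_r$ is $0$ for $0\le i<r-1$ and $-1$ for $i=r-1$. Therefore $\sum_\lambda P(\phi(s)+\lambda h_j)=-P(h_j)$. Together with (5), this gives (8).

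Among any $N$ consecutive integers, the digit condition holds for a fraction at least $1-mr/B\ge0.9$. Also, $R(w_P)=0$ unless $-W<s<D$. The counts follow because $N\le W=o(d)$. ∎

Set $\eta=1/(10Qr)$. From now on, "the filter $w$" denotes the submodel with parameter vector $(\eta/\alpha)w$. By (6), it predicts $\sigma\eta R(w)$. If $\|w\|_\infty\le5r$, this parameter vector has norm at most $5r\sqrt d\,\eta/\alpha<1$. All filters below meet this condition.

### D. Lower Bound on the Confidence Interval

**Theorem 2.** *For every $\epsilon\in(0,1)$, there are $\kappa$ and $d_0$ such that the following holds for $d\ge d_0$ and $a\ge d\log^\kappa d$. There is an $a$-regular process, whose output is i.i.d. noise independent of the input, such that for all $(C,p)\ne(1,2)$ and all $\mu\ge d$,*
$$\mathbb P\Big\{\sup_{f\in\mathcal F^C}\big(L(f)-\hat L_n(f)\big)\ge d^{-\epsilon}\sqrt{d/\mu}\Big\}\ge0.9.$$

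*Proof:* A nonzero $P\in\mathcal P$ has degree less than $r$, so it is not the zero function. There is therefore a set $\mathcal H\subset\mathbb F_r^m$ of $k$ points at which the values of $P$ can be prescribed freely. Use the labels $(h,0,\dots,0)$ with $h$ uniform in $\mathcal H$, so that $\Lambda_{\mathbf h}(P)=-2P(h)$. Let $y_t=e_t=\eta\tilde e_t$, where the $\tilde e_t$ are i.i.d., independent of the epochs, and uniform in $\{rj:|j|\le2Q\}$. This process is $a$-regular by Lemma 1.

*Step 1: the loss detects residues.* For an integer $v$ with residue $b$ modulo $r$, let $\psi(v)=b(r-b)$. Its maximum $\psi_0=(r^2-1)/4$ is reached at $b=(r-1)/2$. For $|v|\le2Qr$,
$$\mathbb E|\tilde e-v|=\mathbb E|\tilde e|+\frac{v^2+\psi(v)}{(4Q+1)r}. \tag{9}$$
At $v=ri$, this follows from $\sum_{|j|\le2Q}|j-i|=2Q(2Q+1)+i^2$. Between consecutive multiples of $r$, both sides are affine in $v$.

For $p=1$, let $f_P$ consist of the filter $w_P$. For $p=2$, let it consist of the two filters $w_P\pm\mathbf 1/Q$. Repeat submodels to obtain $C$ of them. By (7), no prediction is clipped.

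Define $g(x)=\mathbb E_e\ell(f_P,x,e)-\mathbb E|e|^p$, so that $g(0)=0$. As the noise is symmetric, $g$ does not depend on the sign of the slot. Write $v=R(w_P)$. For $p=2$ and an inner position, we have
$$\min_\pm(\tilde e-v\pm1)^2=(\tilde e-v)^2+1-2|\tilde e-v|.$$
For both values of $p$, (9) thus yields
$$g=c_0\mathbb 1_{\{s\text{ inner}\}}+c_1v^2+(-1)^{p-1}\zeta\,\frac{\psi(v)}{\psi_0},\qquad \zeta=\frac{p\,\eta^p\psi_0}{(4Q+1)r}\ge r^{-17}, \tag{10}$$
where $c_0$ and $c_1$ depend only on $r$ and $p$. This identity holds at the inner positions and at the positions $s\le-W$, where $x=0$. The other positions form a fraction at most $W/d\le r^{-20}$ of a slot, and both sides are $O(1)$ there.

*Step 2: any set of labels can be favored.* Let $S_P(h)$ be the average of $g$ over an epoch with label $h$. By Lemma 1(a), the averages of the first two terms in (10) do not depend on $h$.

By Lemma 2, the average of $\psi(v)/\psi_0$ is at least $0.22$ if $-2P(h)=(r-1)/2$, and at most $0.035$ if $P(h)=0$. We can choose between these two cases separately for each $h\in\mathcal H$. Since $r^{-20}=o(\zeta)$, every $U\subseteq\mathcal H$ admits a polynomial $P$ such that
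$$S_P(h)-S_P(h')\ge\zeta/6\qquad\text{for all }h\in U,\ h'\in\mathcal H\setminus U. \tag{11}$$

*Step 3: the labels are unevenly sampled.* Let $\nu$ be the number of epochs starting in $[n]$. Its mean is $\rho n/T\in[2\mu,12\mu]$. Two starting events are either disjoint or independent, so its variance is at most its mean. By Chebyshev's inequality, with probability at least $0.97$,
$$\mu\le\nu\le13\mu,\qquad T\nu/n=\rho+O(\mu^{-1/2}). \tag{12}$$

Condition on starting times that satisfy (12). Then $\nu\ge k$ by (4). Let $\hat\pi$ be the empirical distribution of the $\nu$ labels, and let $\Delta=\frac12\sum_h|\hat\pi(h)-1/k|$.

The centered binomial variable $X=\nu\hat\pi(h)-\nu/k$ has variance $V\ge\nu/(2k)\ge1/2$, and $\mathbb EX^4\le3V^2+V\le5V^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt{V/5}$, hence $\mathbb E\Delta\ge0.15\sqrt{k/\nu}$. Changing one label changes $\Delta$ by at most $1/\nu$. By McDiarmid's inequality, $\Delta\ge0.1\sqrt{k/\nu}$ with probability at least $1-e^{-k/200}$.

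*Step 4: conclusion.* Choose $P$ as in (11) for $U=\{h:\hat\pi(h)<1/k\}$. By stationarity,
$$L(f_P)=\mathbb E|e|^p+\frac\rho k\sum_hS_P(h).$$
The choice of $P$ does not involve the noise. By Chebyshev's inequality, with probability at least $0.97$,
$$\hat L_n(f_P)=\mathbb E|e|^p+\frac{T\nu}n\sum_h\hat\pi(h)S_P(h)+O(T/n+n^{-1/2}),$$
where $T/n$ accounts for the epochs cut by the ends of the sample. With probability at least $0.9$, all the events above occur. Then (11) and (12) give
$$L(f_P)-\hat L_n(f_P)\ge\frac{\rho\zeta\Delta}6-O(\mu^{-1/2})\ge\frac{10^{-3}r^{-17}\sqrt k-O(1)}{\sqrt\mu}.$$
The result follows from (4). ∎

For fixed $C$, the bound (3) therefore cannot be improved by any power of $d$ on regular processes.

*Remark 1.* The preprint [16] states bounds with $n$ in place of $\mu$ for arbitrary dependent sequences. They cannot hold in that generality, as a sequence repeating one random point shows. Theorem 2 shows that Definition 1 does not restore them.

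## IV. MODEL SELECTION

Theorem 2 limits uniform bounds, but a different method might find the number of modes from fewer data. We now rule this out, up to a factor $d^\epsilon$ and logarithms.

Let $\mathcal S(a,\overline C,\gamma)$ be the class of $a$-regular processes generated by (1) such that

- there is no noise, and there are $C^*\le\overline C$ modes, each of norm at most one;
- every model with fewer than $C^*$ modes has risk at least $\gamma>0$.

The risk gap $\gamma$ makes $C^*$ a function of the distribution of the data. As in Theorem 1, the switching signal need not be independent of the input.

### A. Guarantee for Structural Risk Minimization

With exact minimization and the single radius $1$, the method of [1] returns the smallest minimizer $\hat C\in[\overline C]$ of
$$J(C)=\min_{f\in\mathcal F^C}\hat L_n(f)+C\Omega .$$

**Proposition 2.** *On $\mathcal S(a,\overline C,\gamma)$, if $\mu\ge10^4\,\overline C^2d/\gamma^2$, then $\hat C=C^*$ with probability at least $0.9$.*

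*Proof:* The true model has zero loss, so $J(C^*)=C^*\Omega\le J(C)$ for $C>C^*$. By Markov's inequality, $\Omega\le36\sqrt{d/\mu}$ with probability at least $0.95$.

If $C^*>1$, apply Theorem 1 with $\delta=0.05$ to $\mathcal F^{C^*-1}$, which contains the smaller models by repetition. On both events, every $C<C^*$ satisfies
$$J(C)-J(C^*)\ge\gamma-2\overline C\Omega-18/\sqrt\mu\ge0.1\gamma>0.\qquad∎$$

This proof does not use Condition 3 or the shift structure of the regressors. It also applies, with $a=1$, to independent copies of $Z_1$.

### B. Lower Bound for All Methods

**Theorem 3.** *For every $\epsilon\in(0,1)$, there are $\kappa$ and $d_0$ such that the following holds whenever*
$$d\ge d_0,\quad a\ge d\log^\kappa d,\quad\overline C\ge\log^\kappa d,\quad\gamma\le\log^{-\kappa}d,\quad\mu\le d^{1-\epsilon}.$$

*(a) For every estimator $\hat C$ based on $n=2a\mu$ data points, some process in $\mathcal S(a,\overline C,\gamma)$ satisfies*
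$$\mathbb P\{C^*/\log d\le\hat C\le C^*\log d\}\le0.6.$$

*(b) Every algorithm that is given $C^*$ and these data, and returns a model with $C^*$ modes, has expected risk at least $\gamma$ on some process of the class.*

We use the input of Section III-B with other labels. The points $h_1,\dots,h_{r^4}$ are now independent. Each is zero with probability $1/2$ and uniform in $\mathbb F_r^m$ otherwise.

**Lemma 3.** *For at most $k/2$ independent labels, the linear forms $\Lambda_{\mathbf h}$ on $\mathcal P$ are linearly independent with probability at least $1-2/d$.*

*Proof:* Let $\chi(z)=\exp(2\pi\mathrm iz/r)$ and fix $P\ne0$. By the Schwartz–Zippel lemma, $P$ is nonzero on a fraction at least $1/r$ of $\mathbb F_r^m$. Thus $V=-2P(h_1)$ is zero with probability at least $1/2$ and nonzero with probability at least $1/(2r)$. It differs from an independent copy $V'$ with probability at least $1/(2r)$. Since $1-\cos(2\pi/r)\ge8/r^2$,
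$$|\mathbb E\chi(V)|^2=\mathbb E\cos\big(2\pi(V-V')/r\big)\le1-4/r^3.$$
Multiplying over the $r^4$ points of the label gives $|\mathbb E\chi(\Lambda_{\mathbf h}(P))|\le e^{-2r}$.

Now draw the labels one at a time. The common kernel $\mathcal K$ of the previous forms has dimension at least $k/2$. The next form lies in their span exactly when it vanishes on $\mathcal K$. By orthogonality of characters, this has probability
$$\frac1{|\mathcal K|}\sum_{P\in\mathcal K}\mathbb E\chi(\Lambda_{\mathbf h}(P))\le r^{-k/2}+e^{-2r}.$$
A union bound, together with (4) and $r\ge\log d$, completes the proof. ∎

*Proof of Theorem 3:* Give each epoch a residue $b\in\{0,\dots,r-1\}$. The output is $y=\sigma\eta Y$, where the integers $Y$ are drawn independently given the epochs and their residues:

- at a blank position, $Y=rj$ with $j$ uniform in $\{0,\dots,4Q\}$;
- at a decoding position, $Y=0$ with probability $1/2$, and otherwise $Y=b+rj$ with $j$ uniform in $\{2Q+1,\dots,3Q\}$.

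At all other times, $y=0$. In the process $\Sigma_P$, for $P\in\mathcal P$, the residue is $b=\Lambda_{\mathbf h}(P)$. In the process $\Sigma_*$, the residues are uniform and independent of each other and of the input variables. All these processes are $a$-regular by Lemma 1.

*Step 1: $\Sigma_P$ is generated by $4Q+1$ modes.* Take the zero filter and the filters
$$w_P+(ri/Q)\mathbf 1,\qquad i\in[4Q].$$
At a blank position, their responses are $0,r,\dots,4Qr$. At a decoding position, (7) and (8) give $R(w_P)=b+rj_0$ with $-Q\le j_0<2Q$. The value $b+rj$ is then the response of the filter with index $i=j-j_0\in[4Q]$.

*Step 2: $\Sigma_*$ is generated by $Qr+1$ modes.* Take the zero filter and, for $i\in[Qr]$, the filter equal to $((2Q+1)r+i-1)/Q$ on $[0,D)$ and to $r\min(i,4Q)/Q$ on $[D,d)$. Their responses cover all the possible values of $Y$.

*Step 3: these numbers are minimal.* Consider a blank position for $\Sigma_P$ and a decoding position for $\Sigma_*$. A given time is of the relevant kind with probability at least $0.22\rho\ge0.08$.

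Let $C^*$ be the number of modes found in Step 1 or 2. Given the position, label, slot type and sign, the output takes $C^*$ values at least $\eta$ apart, each with probability at least $1/(2Qr)$. With fewer than $C^*$ predictions, one of these values is at distance at least $\eta/2$ from all of them. Every model with fewer than $C^*$ modes thus has risk at least
$$\frac{0.08\,(\eta/2)^2}{2Qr}=10^{-4}r^{-18}\ge2r^{-19}. \tag{13}$$
Since $\gamma\le r^{-19}$ and $Qr+1\le\overline C$, all the processes belong to $\mathcal S(a,\overline C,\gamma)$.

*Step 4: the processes cannot be distinguished.* Draw $P$ uniformly in $\mathcal P$. Condition on the starting times, labels and signs, whose joint law is the same for all the processes. At most $n/T+2\le12\mu+2\le k/2-1$ epochs meet $[n]$.

If their forms $\Lambda_{\mathbf h}$ are linearly independent, then the residues $\Lambda_{\mathbf h}(P)$ are independent and uniform, exactly as under $\Sigma_*$. By Lemma 3, the laws of the data under the mixture of the $\Sigma_P$ and under $\Sigma_*$ are within $2/d$ in total variation.

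The ratio of the two numbers of modes is at least $r/5>\log^2d$, so no estimate is within a factor $\log d$ of both. The two success probabilities therefore sum to at most $1+2/d$. This proves (a).

For (b), let $\hat f$ be the model returned when the algorithm is told that $C^*=4Q+1$. Its expected risk is $\mathbb E\,\ell(\hat f,Z')$, where $Z'$ comes from an independent trajectory of the same process. The point $Z'$ adds at most one epoch, so the total variation bound also holds for the data together with $Z'$.

Under $\Sigma_*$, the expectation is at least $2r^{-19}$ by (13). The loss is at most 4, so under the mixture it is at least $2r^{-19}-8/d\ge\gamma$. Some $\Sigma_P$ attains this bound. ∎

Take $a$, $\overline C$ and $1/\gamma$ as small as Theorem 3 allows. Then $d\,\mathrm{polylog}\,d$ independent data points determine the number of modes. Along a trajectory, SRM succeeds with $d^2\,\mathrm{polylog}\,d$ points, and no method succeeds on the whole class with $d^{2-\epsilon}$.

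## V. THE EXAMPLE OF A GAUSSIAN INPUT

The experiments of [1] use a Gaussian input. For FIR systems with an i.i.d. Gaussian input, the overlap of the regressors still forces $a\ge d$, so (3) is at best of order $Cd/\sqrt n$. In this case the loss can be removed. The analogous fact for linear least squares is known [17], but relies on the loss being quadratic.

**Theorem 4.** *Let the $u_t$ be i.i.d. standard Gaussian, and let the pairs $(q_t,e_t)$ be i.i.d. and independent of the input. Suppose that (1) has at most $C$ modes, each of norm at most one. For $n\ge2$ and the loss (2), with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F^C}|L(f)-\hat L_n(f)|=O\Big(C\log^2(n/\delta)\sqrt{d/n}\Big).$$

*Proof:* We may assume that $C,d\le n$. The proof is a chaining argument that reveals the input by frequency bands, starting with those that the model amplifies most.

Let $w_1,\dots,w_{2C}$ list the parameter vectors of $f$ and of the system, with repetitions if needed. View $u=(u_{1-d},\dots,u_{n-1})$ as a vector on a cycle of length $n+d-1$. Then $w_l^Tx_t$ is the cyclic convolution $(w_l*u)(t-1)$. Given $(q_t,e_t)$, the loss is an 8-Lipschitz function of these $2C$ numbers for the maximum norm.

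*Step 1: bands.* Let $\hat w_l(\omega)=\sum_sw_l(s)e^{-\mathrm i\omega s}$ and $G=\sum_l|\hat w_l|^2$. Partition $[0,\pi]$ into $d$ equal intervals. By Parseval's identity and the Cauchy–Schwarz inequality, the suprema of $G$ on these intervals sum to at most
$$\frac d\pi\int_0^\pi G+\int_0^\pi|G'|\le2Cd+4\pi Cd\le15Cd.$$
For $0\le j\le j^*=\lceil\log_2(d+1)\rceil$, let $\mathcal B_j$ be the union of the $\min(2^j-1,d)$ intervals with the largest suprema, with ties broken in a fixed order. Outside $\mathcal B_j$, we have $G\le15Cd\,2^{-j}$.

Let $\Pi_j$ be the orthogonal projection on the discrete Fourier frequencies $\omega$ with $|\omega|\in\mathcal B_j$. Define
$$F_j(f)=\mathbb E\big[\hat L_n(f)\mid\Pi_ju,\ (q_t,e_t)_{t\in[n]}\big],\qquad F_{-1}(f)=L(f).$$
Then $\hat L_n-L=\sum_{j=0}^{j^*}(F_j-F_{j-1})$.

*Step 2: one model.* For $j\ge1$ and $v$ in the range of $\Pi_j-\Pi_{j-1}$,
$$\sum_t\max_l\,(w_l*v)(t)^2\le d\min(1,30C2^{-j})\|v\|^2.$$
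The first bound holds because each entry of $v$ occurs in $d$ windows. The second follows from Parseval's identity.

Given $\Pi_{j-1}u$ and the pairs $(q_t,e_t)$, the increment $F_j-F_{j-1}$ is therefore a centered Lipschitz function of a standard Gaussian vector. By Gaussian concentration, it is sub-Gaussian with variance proxy
$$O\big(\min(1,C2^{-j})\,d/n\big). \tag{14}$$
The same holds for $j=0$ by Hoeffding's inequality, since $F_0$ is an average of i.i.d. variables in $[0,4]$.

*Step 3: all models.* The vector $(I-\Pi_j)u$ is stationary on the cycle and independent of $\Pi_ju$. The covariance $\Gamma_j$ of its $2C$ filtered values at time $t$ thus does not depend on $t$. Hence $F_j$ depends on $f$ only through $\mathcal B_j$, the restrictions of the $\hat w_l$ to $\mathcal B_j$, and the matrix $\Gamma_j^{1/2}$, whose entries lie in $[-1,1]$.

For each $j$, partition the models into classes on which, for $i=j-1$ and $i=j$, the set $\mathcal B_i$ is fixed and the other two objects are fixed to uniform precision $n^{-3}$. For $j=0$, only $i=0$ is needed, as $L=\mathbb EF_0$.

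The $i$th Taylor coefficient of $z\mapsto\hat w_l(\omega_0+z/d)$ has modulus at most $\sqrt d/i!$. On each interval, $O(\log n)$ coefficients with $O(\log n)$ bits each therefore determine $\hat w_l$ to this precision. The logarithm of the number of classes can thus be taken to be
$$O(2^jC\log^2n+C^2\log n). \tag{15}$$

Within a class, the Lipschitz property shows that $F_j-F_{j-1}$ varies by $O(n^{-3}(\|u\|+C))$. This is negligible on the event $\|u\|\le\sqrt{2n}+\sqrt{2\log(2/\delta)}$, which has probability at least $1-\delta/2$.

Apply a union bound over the levels and over one representative of each class. By (14) and (15), every increment is $O(C\log(n/\delta)\sqrt{d/n})$, uniformly in $f$. Summing the $O(\log n)$ increments completes the proof. ∎

## VI. CONCLUSIONS

For switched FIR models of large order, the product of the order and the block length in the bound of [1] is nearly unavoidable in the worst case. This remains true for white inputs made of exactly orthogonal designs. On the noise-free class of Section IV, it applies to every method, so exact SRM uses nearly the smallest possible number of blocks. A substantial improvement requires finer information on the process, such as the Gaussian and independence assumptions of Theorem 4.

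The lower bounds are asymptotic and carry large logarithmic factors, so they do not explain the sample size needed in the four-parameter example of [1]. Their inputs consist of sparse, large pulses. Theorem 3 also uses a growing number of modes and input-dependent switching, and we do not know whether either is necessary. Whether Theorem 4 extends to switched ARX systems or to other i.i.d. inputs also remains open.
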